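# Supervised Latent Structure Discovery under Arbitrary Noise: One Binary Outcome Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-factor analyses of DNA methylation separate signal from noise by assuming that the noise is independent, or only weakly dependent, across CpG sites. We show that a single outcome can replace this assumption. Consider $X=f(Z)+U$ with $q$ latent factors, where the noise $U\in\mathbb R^p$ is independent of $Z$ and has a completely unknown joint distribution. Under a curvature condition on $f$, generic once $p\ge 8q$, the latent dimension is identified, and so are the signal and noise distributions up to translation, as soon as the mean of the outcome depends on $Z$. The outcome may be binary and may involve only one factor. Every competing signal of dimension below $2q$ is the true signal plus an independent part of the noise. The conclusion fails for linear factor models, and it fails without supervision. We also prove a Lipschitz stability inequality. Over compact model classes, it yields an estimator that selects $q$ without a penalty and is consistent uniformly over CpGs when $\log p=o(n)$. When $\log p\le n^{1-c}$, its rate $\log\log n/\log n$ is minimax, and could not be improved if the noise were known to be standard Gaussian. Applications identify the loadings of a logistic low-rank model and biological age acceleration.

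## 1 Introduction

Methylation arrays record hundreds of thousands of CpG sites per sample. Epigenetic clocks compress these measurements into an estimate of biological age (Horvath, 2013), and a natural next goal is to find the latent programs behind such summaries. Das et al. (2026) pursue this goal with SOLAR, a supervised low-rank model, and study its identifiability, recovery and rank selection under independent Gaussian noise of constant variance.

The noise assumption is the main statistical obstacle. Genomic proximity, batch and unrelated biology all produce variation that is correlated across sites, and it can be larger than the signal. An unsupervised method cannot distinguish this variation from the structure of interest. Outcome-guided methods, including supervised principal components (Bair et al., 2006), are meant to do so, yet SOLAR behaves much like principal component regression in several of the reported experiments. This raises the question of what an outcome can identify that $X$ alone cannot.

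Existing theory restricts the noise in one of three ways. First, classical and approximate factor models require its covariance to be diagonal, or small relative to the factors (Anderson and Rubin, 1956; Bai and Ng, 2002). Second, identifiable nonlinear models with an auxiliary variable usually take the noise law as given (Khemakhem et al., 2020). Third, results for unknown noise use independent blocks. Hu and Schennach (2008) and Zheng et al. (2025) need three blocks that are independent given the latent variable. Gassiat et al. (2022) need two blocks of independent noise. Hälvä et al. (2021) extend that argument to nonlinear independent component analysis, and Capitao-Miniconi et al. (2023) derive nearly matching logarithmic bounds for singular signals.

The closest result is that of Gassiat et al. (2022). It applies with $X$ and the outcome as the two blocks if the outcome is $r(Z)$ plus an independent error. It then requires that $E\{e^{it^\top f(Z)}\mid r(Z)\}$ vanish identically for no $t\in\mathbb C^p$. The analogue for a binary outcome would ask that two entire functions of $p$ complex variables have no common zero.

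We replace these conditions with a geometric one, namely that the tangent spaces of the signal at any four points are linearly independent. One nonconstant regression function then identifies the whole latent structure. The noise needs no moments, no density, no independent blocks and no nonvanishing characteristic function. We classify all low-dimensional competitors, prove that identification is stable, and determine the minimax rate.

The cross-convolution identity that removes the noise is familiar from multichannel blind deconvolution (Xu et al., 1995; Harikumar and Bresler, 1999), where uniqueness for finite filters follows from coprimality of polynomials. The new step is a uniqueness and stability theory for this identity when the unknowns are measures on curved sets. Its proof uses resampling conditionally on a sum, a device from additive combinatorics (Tao, 2010).

Section 2 sets out the model and the questions, and Section 3 defines the estimator. Section 4 states the main results, Section 5 applies them to loadings and aging, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

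## 2 Supervised Methylation Structure with Unrestricted Noise

Let $X\in\mathbb R^p$ be a methylation profile and $w$ an integrable scalar outcome. We study the model

$$
X=f(Z)+U,\qquad E(w\mid Z,U)=r(Z),\qquad U\text{ independent of }Z. \tag{1}
$$

The factor $Z$ has law $\lambda$ on an open set $\mathcal Z\subset\mathbb R^q$, with $q\ge1$. The dimension $q$, the functions $f$ and $r$, and the laws of $Z$ and $U$ are all unknown. For binary $w$, $r(z)=\Pr(w=1\mid Z=z)$.

A *representation* of the law of $(X,w)$ is any realization of that law in the form

$$
X=S+U',\qquad E(w\mid S,U')=s(S),
$$

where the signal $S$ is bounded and independent of $U'$.

The random-factor version of SOLAR has $f(z)=VDz$ and $r(z)=\beta^\top z$. It loses its identifiability when the noise is unrestricted. Suppose, for example, that $Z$ has independent coordinates and $\beta=(1,0,\dots,0)^\top$. Factors $2,\dots,q$ can then be moved into the noise, leaving a rank-one model with the same law of $(X,w)$. For standard Gaussian $Z$, a rotation gives the same reduction for every $\beta\neq0$.

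Methylation levels are proportions, however, and respond nonlinearly to their drivers. We therefore ask three questions.

1. Does supervision identify nonlinear latent structure and its dimension when nothing is known about the noise law?
2. How accurately can this structure be estimated when $p\gg n$?
3. Are CpG loadings and biological age acceleration well defined in this setting?

## 3 Minimum-Contrast Estimation by Cross-Convolution

Suppose that $f(Z)$ is bounded. Let $Q$ and $R$ be the images under $f$ of $\lambda$ and of the signed measure $r\lambda$. Write $\widehat Q,\widehat R$ for their Fourier transforms and $\varphi_U$ for the characteristic function of $U$. Then

$$
\phi(t):=Ee^{it^\top X}=\widehat Q(t)\varphi_U(t),\qquad 
\psi(t):=E\,we^{it^\top X}=\widehat R(t)\varphi_U(t).
$$

For another representation, let $Q'$ be the law of $S$ and let $R'=sQ'$. The same formulas hold for it, so

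$$
\varphi_U\,(\widehat R\widehat{Q'}-\widehat Q\widehat{R'})=\psi\widehat{Q'}-\phi\widehat{R'}=0.
$$

The bracket is entire, and $\varphi_U\ne0$ near the origin. Hence

$$
R*Q'=Q*R'. \tag{2}
$$

Neither noise law appears in (2).

**Estimator.** We observe $n$ independent copies of $(X,w)$. Fix an anchor panel consisting of the first $m<p$ sites, with $m$ not depending on $n$ or $p$. For $j>m$, put $X^{(j)}=(X_1,\dots,X_m,X_j)$, define $U^{(j)}$ likewise, and let

$$
\theta_j=\big(q,(f_1,\dots,f_m,f_j),\lambda,r\big).
$$

For a candidate $\theta$ of this form, let $Q_\theta,R_\theta$ be the measures above, translated together so that $Q_\theta$ has mean zero. Let $\phi_{n,j},\psi_{n,j}$ be the empirical versions of $\phi,\psi$ computed from $(X^{(j)},w)$. The estimator $\hat\theta_j$ is a measurable minimizer of

$$
J_{n,j}(\theta)=\big\|\psi_{n,j}\widehat Q_\theta-\phi_{n,j}\widehat R_\theta\big\|_\omega,
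\qquad 
\|h\|_\omega^2=\int_{\mathbb R^{m+1}}\frac{|h(t)|^2}{(1+|t|)^{m+2}}\,dt,
$$

over the compact class $\Theta$ in (A5) below. The minimization includes the dimension, and its selected value is denoted $\hat q_j$.

## 4 Theoretical Properties

Identification rests on three conditions.

- **(A1) Curvature.** The map $f$ is $C^1$, and $[Df(z_1),\dots,Df(z_4)]$ has rank $4q$ whenever $z_1,\dots,z_4$ are distinct.
- **(A2) Continuous factors.** The law $\lambda$ has a Lebesgue density, and $f(Z)$ is bounded.
- **(A3) Informative outcome.** The variable $r(Z)$ is not almost surely constant.

Condition (A1) is a four-point version of total nonparallelism (Harrison, 2020). It holds for $f(z)=(z,z^2,z^3,z^4)$ and is preserved when sites are added. Let $\mathcal H^k$ denote $k$-dimensional Hausdorff measure.

**Theorem 1 (Identifiability under arbitrary noise).** *Assume (A1)–(A3). Let $(S,s,U')$ be any representation of the law of $(X,w)$ in which $S$ lies almost surely in an $\mathcal H^{2q}$-null Borel set. Then there is a measurable function $Z^*$ of $S$ such that*

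$$
S=f(Z^*)+U_0,\qquad Z^*\sim\lambda,\qquad s(S)=r(Z^*),\qquad U\overset d=U_0+U',
$$

*with $U_0$ independent of $Z^*$. Consequently:*

*(a) $q$ is the smallest Hausdorff dimension of a set carrying the signal of a representation.*

*(b) Among the representations above, the signal law of least total variance is $Q$, uniquely up to translation.*

*(c) Two models satisfying (A1)–(A3) with the same law of $(X,w)$ have the same $q$. Up to translation, they have the same $Q$, $R$ and noise law.*

The competitor need not be smooth or satisfy (A1), and it may have almost twice the true dimension. Condition (A3) is necessary, since otherwise $S=0$, $U'=X$ is a representation.

The outcome need not involve every factor. Let $Z$ be uniform on $(0,1)^2$, let $r(z)=z_1$, and let $f$ list the monomials of degree at most seven. Theorem 1 recovers $q=2$ and the whole surface, although $Z_2$ is independent of $r(Z)$. Here $E\{e^{2\pi iZ_2}\mid r(Z)\}=0$, so the condition of Gassiat et al. (2022) fails even for a continuous outcome.

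Estimation uses one more geometric condition.

- **(A4) Unique pair sums.** If $f(a)+f(b)=f(a')+f(b')$, then $(a',b')$ equals $(a,b)$ or $(b,a)$.

**Proposition 1 (Genericity).** *Let $p\ge8q$. Conditions (A1) and (A4) hold for:*

*(a) $f=f_0+P$, for any fixed $C^2$ map $f_0$ and almost every polynomial map $P$ of degree at most seven;*

*(b) $f(z)=\operatorname{expit}(b+\Lambda z)$, for almost every $(b,\Lambda)\in\mathbb R^p\times\mathbb R^{p\times q}$, where $\operatorname{expit}(x)=1/(1+e^{-x})$ acts coordinatewise.*

Thus $8q$ generic sites are enough for an anchor panel. The last two conditions make the model class uniform.

- **(A5) Compact class.** Fix $L\ge1$ and $q_{\max}$. For each $q\le q_{\max}$, let $K$ be the closed unit ball of $\mathbb R^q$. Fix compact sets $\mathcal F_q\subset C^1(2K;\mathbb R^m)$ and $\mathcal G_q\subset C^1(2K;\mathbb R)$, where every member of $\mathcal F_q$ satisfies (A1) and (A4) on $2K$. The class $\Theta$ consists of all $(q,f,\lambda,r)$ such that $f\in\mathcal F_q\times\mathcal G_q$, $\lambda$ is a probability on $K$ with density in $[1/L,L]$, and $r:K\to[-L,L]$ is $L$-Lipschitz with $\max r-\min r\ge1/L$. Every $\theta_j$ belongs to $\Theta$.
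- **(A6) Scale.** $Ew^2\le L$, and $\Pr(|U_j|>L)\le 1/\{8(m+1)\}$ for every $j$.

For a signed measure $\mu$, let $\|\mu\|$ be the supremum of $\int h\,d\mu$ over 1-Lipschitz functions with $|h|\le1$. On probability measures with uniformly bounded supports, the resulting distance is equivalent to the Wasserstein distance $W_1$. The loss is

$$
d(\theta,\theta')=\|Q_\theta-Q_{\theta'}\|+\|R_\theta-R_{\theta'}\|.
$$

**Theorem 2 (Lipschitz stability).** *There is a constant $C$, depending only on $\Theta$, such that for all $\theta,\theta'\in\Theta$,*

$$
d(\theta,\theta')+\mathbf 1\{q\ne q'\}\le C\,\|R_\theta*Q_{\theta'}-Q_\theta*R_{\theta'}\|.
$$

The error in the unknown structure is therefore bounded by the residual in (2), measured in the same norm. This gives the following guarantee.

**Theorem 3 (Recovery and rank selection).** *Assume (A5) and (A6), and let $N=n/\log p\ge16$. Then*

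$$
\Pr(\hat q_j=q\text{ for all }j>m)\ge1-CN^{-1/2},\qquad
E\max_{j>m}d(\hat\theta_j,\theta_j)\le C\,\frac{\log\log N}{\log N},
$$

*where $C$ depends only on $\Theta$ and $L$. If also $|\varphi_{U^{(j)}}(t)|\ge L^{-1}(1+|t|)^{-\nu}$ for all $j$ and $t$, the same estimator has risk at most $C_\nu N^{-1/(2\nu+m+4)}$.*

Consistency requires only $\log p=o(n)$, the growth condition used by Das et al. (2026). The signal need not dominate the noise spectrum. The last theorem shows that the logarithmic rate cannot be improved.

**Theorem 4 (Minimax lower bound).** *Suppose that, for some $q$, $\mathcal F_q$ contains a polynomial map and $0\in\mathcal G_q$. Let $L$ be large enough. For all large $n$, every estimator has worst-case risk*

$$
\sup E\max_{j>m}d(\hat\theta_j,\theta_j)\ge c\,\frac{\log\log n}{\log n}.
$$

*This remains true when $q$, $f$ and $r$ are known and $U$ is known to be standard Gaussian.*

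Theorems 3 and 4 match whenever $\log p\le n^{1-c'}$ for some $c'>0$. The minimax rate over unknown noise laws then equals the rate for known Gaussian noise.

## 5 CpG Loadings and Developmental Age Acceleration

### 5.1 CpG loading structure

Theorem 1 identifies the signal but cannot fix coordinates for $Z$. A logistic link supplies them, up to an affine change.

**Corollary 1 (Loadings).** *Let $p\ge8q$ and $f(z)=\operatorname{expit}(b+\Lambda z)$. For almost every $(b,\Lambda)$, the following holds whenever (A2) and (A3) do. Any logistic model (1) with $q'\le q$ factors and the same law of $(X,w)$ satisfies*

$$
q'=q,\qquad U'\overset d=U,\qquad \big(b'+\Lambda'Z',\,r'(Z')\big)\overset d=\big(b+\Lambda Z,\,r(Z)\big).
$$

In particular, normalize $EZ=0$ and $\operatorname{Cov}(Z)=I$, and take $r(z)=\beta^\top z$. Write $\Lambda=VD$, with $V^\top V=I$ and distinct ordered entries in the positive diagonal matrix $D$. Then $V$, $D$ and $\beta$ are identified up to signs. The importance scores $\sum_kd_k^2|\beta_k|v_{jk}^2$ of Das et al. (2026) are therefore identified on the logit scale, whatever the noise law.

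### 5.2 Biological age acceleration

Following Klemera and Doubal (2006), write biological age as $Z=A+\Delta$, where $A$ is chronological age and $\Delta$ is age acceleration. Chronological age can itself serve as the outcome.

**Corollary 2 (Age acceleration).** *Consider models $X=f(A+\Delta)+U$ with $A,\Delta,U$ independent. Suppose that the supports of $A$ and $\Delta$ are compact intervals of positive length, and that $\Delta$ has a density and mean zero. Suppose that $f$ is injective and satisfies (A1) on an open interval containing the support of $A+\Delta$. Within this class, the law of $(X,A)$ determines the law of $(X,A,\Delta)$.*

Cross-sectional data from an arbitrarily short age window thus determine the best predictor $E(\Delta\mid X,A)$. Related identification results use monotonicity (Pierson et al., 2019) or a second measurement with independent error (Schennach, 2013).

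## 6 Discussion

In a linear factor model with independent factors, those unrelated to the outcome can be absorbed into correlated noise. Curvature prevents this, and one bit of supervision then identifies all the factors together.

The results have several limitations.

- The noise must be additive and independent of $Z$, and it must not affect the conditional mean of $w$. A clock residual computed from $X$ will generally violate the last requirement, so an external outcome is preferable.
- The estimator needs an anchor panel and a compact class containing the truth. It solves a nonconvex problem, and we give neither an efficient algorithm nor a data analysis.
- The constant in Theorem 2 comes from compactness and is not explicit.
- The bounds $8q$ and $2q$, and the polynomial exponent in Theorem 3, are not claimed to be sharp.

Faster rates for finite-dimensional targets, such as the loadings in Corollary 1, remain open.

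## Supplementary Material: Detailed Proofs

Constants $c,C>0$ may change from line to line. We write $\mu(h)=\int h\,d\mu$.

### S.1 Proof of Theorem 1

Take $Z$ and $S$ independent, and put $Y=f(Z)+S$. Identity (2) says exactly that

$$
E\{r(Z)-s(S)\mid Y\}=0. \tag{3}
$$

**Lemma 1.** *Assume (A1)–(A3) and (3). Suppose that $S\in\mathcal N$ almost surely, where $\mathcal N$ is Borel and $\mathcal H^{2q}(\mathcal N)=0$. Then there is a Borel map $\sigma$ such that $Z^*=\sigma(S)$ has law $\lambda$, is independent of $U_0=S-f(Z^*)$, and satisfies $s(S)=r(Z^*)$.*

*Proof.* Let $(\tilde Z,\tilde S)$ be a conditionally independent copy of $(Z,S)$ given $Y$. The two pairs are exchangeable, and

$$
f(Z)+S=f(\tilde Z)+\tilde S.
$$

*Step 1: if resampling changes $Z$, the new value is determined by $S$.* Given $S$, draw two independent copies $(Z_i,\tilde Z_i,\tilde S_i)$, $i=1,2$, from the conditional law of $(Z,\tilde Z,\tilde S)$.

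The conditional law of $Z$ given $S$ is $\lambda$. Hence $Z_2$ is independent of $(S,Z_1,\tilde Z_1,\tilde S_1)$, and the same holds with the indices exchanged. Also $(\tilde Z_1,\tilde S_1)$ has the law of $(Z,S)$. It follows that

$$
(\tilde Z_1,Z_2)\mid\tilde S_1\ \sim\ \lambda\otimes\lambda. \tag{4}
$$

Since $\lambda$ has no atoms, almost surely $Z_1\ne Z_2$, $\tilde Z_1\ne Z_2$ and $Z_1\ne\tilde Z_2$. The four latent points are therefore almost surely distinct on the event

$$
\mathcal E=\{\tilde Z_1\ne Z_1,\ \tilde Z_2\ne Z_2,\ \tilde Z_1\ne\tilde Z_2\}.
$$

Define $F(z_1,\dots,z_4)=f(z_1)+f(z_2)-f(z_3)-f(z_4)$. Eliminating $S$ gives

$$
F(\tilde Z_1,Z_2,Z_1,\tilde Z_2)=\tilde S_2-\tilde S_1\in\mathcal N-\tilde S_1.
$$

By (A1), $F$ is an immersion on the open set $\mathcal D$ of distinct quadruples. Thus $\mathcal D$ is a countable union of sets on which $F$ is bi-Lipschitz. For every $x$, the set $\mathcal D\cap F^{-1}(\mathcal N-x)$ is consequently $\mathcal H^{2q}$-null. Its projection onto the first two latent points is Lebesgue-null in $\mathbb R^{2q}$. Conditioning on $\tilde S_1=x$ and using (4) gives $\Pr(\mathcal E)=0$.

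Let $\mu_x=\Pr(\tilde Z\in\cdot,\ \tilde Z\ne Z\mid S=x)$. We have shown that $\mu_x\otimes\mu_x$ is concentrated on the diagonal for almost every $x$. Each such $\mu_x$ is zero or a multiple of a point mass. Let $\sigma(x)$ be the location of that mass, and a fixed point of $\mathcal Z$ in all other cases. Then $\sigma$ is Borel and

$$
\tilde Z\in\{Z,\sigma(S)\}\quad\text{almost surely.}
$$

*Step 2: symmetric statistics are functions of $Y$.* Define $Z^*,U_0$ from $S$ as in the statement, and $\tilde Z^*,\tilde U_0$ from $\tilde S$ in the same way. If $\tilde Z=Z$, the two copies coincide. Otherwise Step 1 and exchangeability give $\tilde Z=Z^*$ and $Z=\tilde Z^*$, so that

$$
\tilde U_0=\tilde S-f(Z)=S-f(\tilde Z)=U_0.
$$

For bounded Borel $h$ and $\chi$, the statistic $h(Z)h(Z^*)\chi(U_0)$ therefore takes the same value on both copies. Its conditional variance given $Y$ is zero, so it is a function of $Y$. By (3) and the independence of $Z$ and $S$,

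$$
\lambda(rh)\,E\{h(Z^*)\chi(U_0)\}=\lambda(h)\,E\{s(S)h(Z^*)\chi(U_0)\}. \tag{5}
$$

*Step 3: factorization.* Fix $\chi$, and regard the four terms in (5) as linear functionals of $h$. If a product of two linear functionals vanishes on a real vector space, one of them vanishes on the whole space.

On the subspace $\{h:\lambda(h)=0\}$, the left side of (5) vanishes. By (A3), $h\mapsto\lambda(rh)$ is not identically zero there. Hence the other factor is, which means that

$$
E\{h(Z^*)\chi(U_0)\}=\lambda(h)\,E\chi(U_0)\quad\text{for all }h.
$$

So $Z^*\sim\lambda$, independently of $U_0$. Equation (5) now reads

$$
\lambda(h)\,E\big[\{s(S)-r(Z^*)\}h(Z^*)\chi(U_0)\big]=0.
$$

The second factor must vanish for all $h$ and $\chi$. Since $S$ is a function of $(Z^*,U_0)$, we obtain $s(S)=r(Z^*)$. ∎

**Lemma 2.** *If two models satisfy (A1)–(A3) and their measures satisfy (2), then $q=q'$ and $(Q',R')$ is a translate of $(Q,R)$.*

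*Proof.* Label the models so that $q'\le q$. The second signal $S$ lies in a $\sigma$-compact set of dimension $q'<2q$. Apply Lemma 1 with $s(S)=E\{r'(Z')\mid S\}$. It gives $Q'=Q*\kappa$ and $R'=R*\kappa$, where $\kappa$ is the law of $U_0$.

Because $f$ is an immersion, $Q$ vanishes on $\mathcal H^q$-null sets, and so does $Q*\kappa$. Hence $q'=q$, and Lemma 1 also applies with the models exchanged. The two signals then have equal total variance, so $\kappa$ is a point mass. ∎

*Proof of Theorem 1.* Lemma 1 gives every displayed assertion except the last. For that one, note that

$$
\widehat Q\varphi_U=\widehat Q\varphi_{U_0}\varphi_{U'}.
$$

The real-analytic function $\widehat Q$ is nonzero on a dense set, so it can be cancelled by continuity. Part (a) follows because $Q*\kappa$ vanishes on $\mathcal H^q$-null sets. Part (b) follows from $\operatorname{Cov}(S)=\operatorname{Cov}\{f(Z)\}+\operatorname{Cov}(U_0)$. Part (c) follows from Lemma 2 and the same cancellation. ∎

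### S.2 Proof of Proposition 1

We use a dimension count of the kind found in Sontag (2002) and Amir et al. (2023). Let $\Omega$ be a manifold of dimension less than $p$, and let $G_j(x,\vartheta)$, $j\le p$, be functions on $\Omega\times\mathbb R^k$. Suppose that each $G_j(x,\cdot)$ is analytic and not identically zero, and that all $\vartheta$-derivatives of $G_j$, including $G_j$ itself, are jointly $C^1$.

At any zero of $G_j$ there is a multi-index $\alpha$ with $\partial_\vartheta^\alpha G_j=0$ and $\nabla_\vartheta\partial_\vartheta^\alpha G_j\ne0$. Therefore

$$
\{(x,\vartheta_1,\dots,\vartheta_p):G_j(x,\vartheta_j)=0\text{ for all }j\}
$$

is covered by countably many $C^1$ submanifolds of codimension $p$. These have dimension less than $kp$, so their projections to $\mathbb R^{kp}$ are null. For almost every $(\vartheta_1,\dots,\vartheta_p)$, the equations have no common solution $x$.

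Let $\vartheta_j$ parametrize the coordinate $f_j$. For (A1), take

$$
G_j=\sum_{i=1}^4Df_j(z_i)u_i,
$$

where $x$ consists of four distinct points and a unit vector $(u_1,\dots,u_4)\in\mathbb R^{4q}$. Here $\dim\Omega=8q-1$. For (A4), take $G_j=f_j(a)+f_j(b)-f_j(a')-f_j(b')$ on the $4q$-dimensional open set where the unordered pairs differ.

It remains to check that $G_j(x,\cdot)\not\equiv0$. In case (a), polynomials of degree seven interpolate arbitrary values and gradients at four points. In case (b), choose a loading vector $v$ that separates the distinct points involved and, for (A1), has $v^\top u_i\ne0$ for some $i$. As a function of the intercept, $G_j$ or its derivative is then a nontrivial combination of distinct translates of $\operatorname{expit}'$. Such translates are linearly independent, as their Fourier transforms show. ∎

### S.3 Proof of Theorem 2

In this proof $n$ indexes a sequence. If the theorem fails, there are $\theta_n,\theta_n'\in\Theta$ whose residual norms $e_n$ satisfy

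$$
d(\theta_n,\theta_n')+\mathbf 1\{q_n\ne q_n'\}>ne_n.
$$

In particular, $e_n\to0$. Write the two models as $(f_n,\lambda_n,r_n)$ and $(g_n,\lambda_n',r_n')$, with the centering absorbed into the maps. Denote their measures by $Q_n,R_n$ and $Q_n',R_n'$.

Along a subsequence, the dimensions are constant, the maps converge in $C^1$, the latent laws converge weakly, and the regression functions converge uniformly. The limits $(f,\lambda,r)$ and $(g,\lambda',r')$ satisfy (2). By Lemma 2 and centering, $q=q'$, $Q=Q'$ and $R=R'$. We will obtain a contradiction by proving that $d(\theta_n,\theta_n')=O(e_n)$.

*Step 1: common coordinates.* By (A1) and (A4), $f$ and $g$ are embeddings of $2K$. Since $Q=Q'$, we have $f(K)=g(K)$. Choose a $C^1$ map $\pi:\mathbb R^{m+1}\to\mathbb R^q$ with $\pi\circ f=\mathrm{id}$ near $K$.

The map $\pi\circ g$ is a bijection of $K$. Its derivative is invertible on $K$, because $g=f\circ\pi\circ g$ there. It is therefore a diffeomorphism between neighborhoods of $K$. For large $n$, the same is true of $\pi\circ f_n$ and $\pi\circ g_n$, and their inverses converge in $C^1$ on a fixed closed ball $B$ slightly larger than $K$.

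Reparametrize both models by these inverses, keep the notation, and extend $r$ continuously to $B$. We then have:

- $\pi\circ f_n=\pi\circ g_n=\mathrm{id}$ on $B$, and $f_n\to f$ in $C^1(B)$.
- The supports $K_n,K_n'$ of $\lambda_n,\lambda_n'$ converge to $K$ in Hausdorff distance, and lie in balls $B_n=(1+o(1))K$.
- On every compact subset of the interior of $K$, both densities are eventually bounded below.
- $r_n-r$ and $r_n'-r$ tend to zero uniformly on the respective supports.
- $\|g_n-f\|_{C^1(B_n)}\to0$, since the limit of $g_n$ agrees with $f$ to first order on $K$.

Put

$$
\eta=g_n-f_n,\qquad\delta_n=\int|\eta|\,d\lambda_n',\qquad T_z=\operatorname{range}Df(z).
$$

Call a quantity *small* if it is $O(e_n)+o(\delta_n)$. Expanding $\pi\circ g_n-\pi\circ f_n=0$ gives $D\pi(f(z))\eta(z)=o(|\eta(z)|)$ uniformly. Since $D\pi(f(z))Df(z)=I$, it follows that

$$
|\eta(z)|\le C\operatorname{dist}(\eta(z),T_z),\qquad z\in B_n. \tag{6}
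$$

The function $r$ is continuous and nonconstant. We can therefore choose closed balls $A_1,A_2,A_3$ in the interior of $K$ whose images $r(A_i)$ are nondegenerate intervals at mutual distance greater than $2\varrho$, for some $\varrho>0$. Let

$$
\Gamma=\{(a,b)\in B\times B:|r(a)-r(b)|\ge\varrho\}.
$$

Pairs in $\Gamma$ are uniformly separated. By (A1) and compactness, tangent spaces at two or three uniformly separated points are uniformly linearly independent.

*Step 2: the positive and negative parts of the residual lie close together.* The residual $R_n*Q_n'-Q_n*R_n'$ is the image of

$$
\{r_n(a)-r_n'(b)\}\,\lambda_n(da)\lambda_n'(db)
$$

under $y(a,b)=f_n(a)+g_n(b)$. Let $\Sigma^\pm$ be the images under $y$ of the subsets of $K_n\times K_n'$ on which $\pm\{r_n(a)-r_n'(b)\}\ge0$. Put

$$
h(a,b)=\operatorname{dist}(y(a,b),\Sigma^+)+\operatorname{dist}(y(a,b),\Sigma^-).
$$

At least one of these terms is zero. Testing the residual against $\operatorname{dist}(\cdot,\Sigma^-)-\operatorname{dist}(\cdot,\Sigma^+)$ gives

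$$
\iint|r_n(a)-r_n'(b)|\,h(a,b)\,d\lambda_n\,d\lambda_n'\le Ce_n. \tag{7}
$$

Fix $(a,b)\in\Gamma\cap(K_n\times K_n')$. Choose a pair $(a',b')$ from the subset of opposite sign such that $|y(a,b)-y(a',b')|=h(a,b)$. That subset contains pairs within $o(1)$ of $(b,a)$, so $h(a,b)=o(1)$ uniformly. By (A4) and compactness, $(a',b')$ is within $o(1)$ of $(a,b)$ or of $(b,a)$. Its sign excludes the first possibility. Now

$$
y(a,b)-y(a',b')=\eta(b)-\eta(a)+\{g_n(a)-g_n(b')\}+\{f_n(b)-f_n(a')\}.
$$

The two terms in braces sum to

$$
Df(a)(a-b')+Df(b)(b-a')+o(|a-b'|+|b-a'|).
$$

Uniform independence gives $|a-b'|+|b-a'|\le C\{h(a,b)+|\eta(a)|+|\eta(b)|\}$. Therefore

$$
D(a,b):=\operatorname{dist}\big(\eta(a)-\eta(b),T_a+T_b\big)\le2h(a,b)+o(1)\{|\eta(a)|+|\eta(b)|\}.
$$

Both densities are bounded below on $A_i$. Together with (7), this shows that

$$
\int_{A_i}\int\mathbf 1_\Gamma(a,b)\,D(a,b)\,\lambda_n'(db)\,da\quad\text{is small.} \tag{8}
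$$

*Step 3: the displacement is a translation plus a tangential motion.* Note that $A_i\times A_j\subset\Gamma$ for $i\neq j$. By (8) and Markov's inequality, we can choose $a_i\in A_i$ such that $|\eta(a_i)|\le C\delta_n$ and such that

$$
D(a_i,a_j)\quad(i\neq j)\qquad\text{and}\qquad\int\mathbf 1_\Gamma(a_i,b)D(a_i,b)\,\lambda_n'(db)
$$

are all small.

Write the orthogonal projection of $\eta(a_i)-\eta(a_j)$ onto $T_{a_i}+T_{a_j}$ as $t_{ij}-t_{ji}$, with $t_{ij}\in T_{a_i}$ and $t_{ji}\in T_{a_j}$. Summing around the triangle shows that

$$
(t_{12}-t_{13})+(t_{23}-t_{21})+(t_{31}-t_{32})
$$

is small. By uniform independence, each bracket is small. Hence $c_n=\eta(a_1)-t_{12}$ satisfies $|c_n|\le C\delta_n$, and $\operatorname{dist}(\eta(a_i)-c_n,T_{a_i})$ is small for $i=1,2,3$.

For every $b$, at least two indices $i,j$ satisfy $(a_i,b),(a_j,b)\in\Gamma$. Up to a small error, $\eta(b)-c_n$ lies within $D(a_i,b)$ of $T_b+T_{a_i}$ and within $D(a_j,b)$ of $T_b+T_{a_j}$. Subtract these two approximations. Independence of the three spaces bounds their components in $T_{a_i}$ and $T_{a_j}$ by a constant times the errors. Thus

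$$
\int\operatorname{dist}(\eta(b)-c_n,T_b)\,\lambda_n'(db)\quad\text{is small.} \tag{9}
$$

Let $Df(b)u(b)$ be the orthogonal projection of $\eta(b)-c_n$ onto $T_b$. Then $|u(b)|\le C\{|\eta(b)|+\delta_n\}=o(1)$ uniformly. A first-order expansion and (9) show that

$$
\int\big|g_n(b)-c_n-f_n(b+u(b))\big|\,\lambda_n'(db)\quad\text{is small.}
$$

Let $\alpha$ and $\beta$ be the images of $\lambda_n'$ and $r_n'\lambda_n'$ under $b\mapsto b+u(b)$. Let $\bar Q$ and $\bar R$ be the images of $\alpha$ and $\beta$ under $f_n$. These lie within a small distance of the translates of $Q_n'$ and $R_n'$ by $-c_n$. The norm is translation invariant, and convolution multiplies it by at most the total variation of the other measure. Hence

$$
\|R_n*\bar Q-Q_n*\bar R\|\quad\text{is small.} \tag{10}
$$

*Step 4: the masses agree.* Fix $\epsilon>0$. For large $n$ and points of $B$ with $|a-b|\ge\epsilon$,

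$$
|f_n(a)+f_n(b)-f_n(a')-f_n(b')|\ge c_\epsilon\min\{|a-a'|+|b-b'|,\ |a-b'|+|b-a'|\}.
$$

Indeed, along a sequence violating this bound, (A4) would force the minimum to tend to zero, and a first-order expansion would then contradict (A1).

Let $v,v'$ be functions on $B$ with bounded supremum and Lipschitz norms, and with supports at distance at least $\epsilon$. The inequality shows that $v(a)v'(b)+v(b)v'(a)$ is a uniformly Lipschitz function of $f_n(a)+f_n(b)$. Extend this function to $\mathbb R^{m+1}$ with the same bounds and use it in (10). With

$$
\ell(v)=\big(\lambda_n(r_nv),\,-\lambda_n(v)\big)^\top,\qquad x(v)=\big(\alpha(v),\,\beta(v)\big)^\top,
$$

we find that

$$
\ell(v)^\top x(v')+\ell(v')^\top x(v)\quad\text{is small,} \tag{11}
$$

uniformly over such $v,v'$.

The measures $r\lambda$ and $\lambda$ are linearly independent on the interior of each $A_i$. For large $n$ there are therefore functions $v_{i1},v_{i2}$ supported in $A_i$, with bounded norms, for which $\ell(v_{i1}),\ell(v_{i2})$ is the standard basis of $\mathbb R^2$. Let $M_i$ be the matrix with columns $x(v_{i1}),x(v_{i2})$.

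By (11), $M_j+M_i^\top$ is small whenever $i\ne j$. Up to small errors, then, $M_1=-M_3^\top=M_2=-M_1^\top$. So both $M_1$ and $M_2$ lie within a small distance of

$$
\zeta\begin{pmatrix}0&-1\\1&0\end{pmatrix}
$$

for one scalar $\zeta$. If $v$ is supported a fixed distance away from $A_1$ or from $A_2$, then (11) shows that

$$
\alpha(v)-\zeta\lambda_n(v)\qquad\text{and}\qquad\beta(v)-\zeta\lambda_n(r_nv)
$$

are small. A fixed partition of unity splits every bounded Lipschitz function into two such pieces. Taking $v=1$ shows that $\zeta-1$ is small. Hence $\|\alpha-\lambda_n\|+\|\beta-r_n\lambda_n\|$ is small.

*Step 5: conclusion.* The translates of $Q_n',R_n'$ by $-c_n$ now lie within a small distance of $Q_n,R_n$. Since $Q_n$ and $Q_n'$ have mean zero, $c_n$ is small. By (6) and (9), $\delta_n$ is small, which means that $\delta_n=O(e_n)$. Every small quantity is therefore $O(e_n)$, including $d(\theta_n,\theta_n')$. ∎

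### S.4 Proof of Theorem 3

*Sampling error.* Let $\phi_j,\psi_j$ be the population versions of $\phi_{n,j},\psi_{n,j}$, and put

$$
\xi=\max_j\big(\|\psi_{n,j}-\psi_j\|_\omega+L\|\phi_{n,j}-\phi_j\|_\omega\big).
$$

Symmetrize with independent random signs $\epsilon_l$. Given the data, each norm $\|n^{-1}\sum_l\epsilon_lw_le^{it^\top X_l^{(j)}}\|_\omega$ has mean at most $Cn^{-1}(\sum_lw_l^2)^{1/2}$. By the bounded-differences inequality, it has sub-Gaussian deviations on the same scale. The same holds with $w_l=1$. Taking the maximum over $j$ gives $E\xi\le CN^{-1/2}$.

The empirical and population contrasts differ by at most $\xi$, uniformly in $\theta$ and $j$. The population contrast vanishes at $\theta_j$. Hence

$$
\|\varphi_{U^{(j)}}\widehat\mu_j\|_\omega\le2\xi,\qquad\text{where }\mu_j=R_{\theta_j}*Q_{\hat\theta_j}-Q_{\theta_j}*R_{\hat\theta_j}. \tag{12}
$$

*Fourier inversion.* The measures $\mu_j$ have uniformly bounded supports and total variations. Cut off a Lipschitz test function outside a ball containing these supports. Then smooth it at scale $1/\tau$ with a kernel whose Fourier transform is supported in $\{|t|\le\tau\}$. Plancherel's theorem gives

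$$
\|\mu_j\|\le C\tau^{-1}+C\|\widehat\mu_j\|_{L^2(|t|\le\tau)},\qquad\tau\ge1. \tag{13}
$$

By (A6), $|1-\varphi_{U^{(j)}}(t)|\le L\|t\|_1+1/4$. Thus (12) bounds the $L^2$ norm of $\widehat\mu_j$ on a fixed cube around zero by $C\xi$.

We extend this bound by polynomial extrapolation, as in Meister (2007) and Gassiat et al. (2022). Suppose that $\xi\le M^{-M}$ for a large integer $M$. The Taylor polynomial $P$ of $\widehat\mu_j$ of degree $M-1$ satisfies

$$
|\widehat\mu_j(t)-P(t)|\le(C|t|/M)^M.
$$

So $P$ has $L^2$ norm at most $(C/M)^M$ on the cube. Expanding $P$ in products of Legendre polynomials bounds it on $\{|t|\le\tau\}$ by $(C\tau)^M$ times that norm. Therefore

$$
\sup_{|t|\le\tau}|\widehat\mu_j(t)|\le(C_1\tau/M)^M.
$$

Taking $\tau=M/(2C_1)$ in (13) gives $\max_j\|\mu_j\|\le C/M$. By Theorem 2, on the event $\xi\le M^{-M}$,

$$
\max_j\big[d(\hat\theta_j,\theta_j)+\mathbf 1\{\hat q_j\ne q\}\big]\le C/M.
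$$

A large fixed $M$ and Markov's inequality give the rank statement. For the risk, take the largest $M$ with $M^M\le N^{1/4}$, so that $M\asymp\log N/\log\log N$. The complementary event has probability at most $CN^{-1/4}$, and $d$ is bounded. Bounded values of $N$ are absorbed into the constant.

Under the additional lower bound on $\varphi_{U^{(j)}}$, (12) and (13) give

$$
\|\mu_j\|\le C\tau^{-1}+C\tau^{\nu+(m+2)/2}\xi.
$$

Optimizing over $\tau$ gives $C\xi^{2/(2\nu+m+4)}$. Theorem 2 and Jensen's inequality finish the proof. ∎

### S.5 Proof of Theorem 4

We use moment matching, as in Wu and Yang (2020). Let the panel map $f$ be a polynomial of degree $k$, and set the remaining signal coordinates to zero. Let $r(z)=z_1$ and $w=r(Z)+\varepsilon$, where $(U,\varepsilon)$ is standard Gaussian and independent of $Z$.

Put $a=q^{-1/2}$. For an integer $M\ge k$, define

$$
h(z)=\operatorname{sign}\sin\{(M+2)\arccos(z_1/a)\}\quad\text{on }[-a,a]^q,
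$$

and let $h=0$ elsewhere. Substitute $z_1=a\cos\vartheta$. For $l\le M$, the function $\cos^l\vartheta\sin\vartheta$ is a sine polynomial of degree at most $M+1$, whereas the square wave has no frequency below $M+2$. Hence $h$ is orthogonal to all polynomials of degree at most $M$.

Let $\lambda_\pm$ have densities $(1\pm h/2)/\operatorname{vol}(K)$ on $K$. The sign changes of $h$ divide $[-a,a]$ into $M+2$ intervals. Test $\lambda_+-\lambda_-$ against the distance from $z_1$ to the nearest interval endpoint, given the sign of $h$ on each interval. The result is proportional to the sum of the squared interval lengths, so it is at least $c/M$. The map $f$ is bi-Lipschitz on $K$, and the two signals have the same mean. Thus $\|Q_+-Q_-\|\ge c/M$.

Let $\mu$ be the image of $\lambda_+-\lambda_-$ under $(f,r)$. Its moments of degree at most $M/k$ vanish. Apply the Cauchy–Schwarz inequality with respect to standard Gaussian measure. The total variation distance between the two laws of one observation satisfies

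$$
4\,\mathrm{TV}^2\le\iint e^{x^\top y}\,\mu(dx)\mu(dy)\le4\sum_{l>M/k}\frac{C^l}{l!}.
$$

Choose $M=\lceil C'\log n/\log\log n\rceil$ with $C'$ large. Then $\mathrm{TV}\le1/(2n)$, so the laws of the two samples are within total variation $1/2$. Le Cam's two-point bound gives risk at least $c/M$. ∎

### S.6 Proof of Corollary 1

Outside a null set of parameters, (A1) holds, any $q$ rows of $\Lambda$ are linearly independent, and the entries $\Lambda_{j1}$ are nonzero with pairwise irrational ratios.

Apply Theorem 1 to $S=\operatorname{expit}(b'+\Lambda'Z')$, with $s(S)=E\{r'(Z')\mid S\}$. Fix a typical value $c$ of $U_0$. For $\lambda$-almost every $z$, the functions

$$
h_j(z)=\operatorname{logit}\{f_j(z)+c_j\},\qquad j\le p,
$$

are defined, and $(h_1(z),\dots,h_p(z))$ lies in $b'+\operatorname{range}\Lambda'$. In particular, $|c_j|<1$. The functions are analytic on their common domain, which is open and convex, so the inclusion holds throughout that domain. Modulo constants, they therefore span a space of dimension at most $q$.

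Direct differentiation gives

$$
\frac{d}{dx}\operatorname{logit}\{\operatorname{expit}(x)+c_j\}
=\frac{e^x}{\{(1+c_j)e^x+c_j\}\{1-c_j-c_je^x\}}.
$$

Fix real values of $z_2,\dots,z_q$ for which the line meets the domain, and continue $\partial_1h_j$ meromorphically in $z_1$. If $c_j\ne0$, it has a pole with imaginary part $\pi/\Lambda_{j1}$. All its poles have imaginary parts in $(\pi/\Lambda_{j1})\mathbb Z$. By irrationality, no other $\partial_1h_l$ shares that nonreal pole.

Let $J$ be the number of nonzero $c_j$. The corresponding $J$ functions are thus linearly independent modulo affine functions. The others are affine, and their linear parts span a space of dimension $\min(q,p-J)$. Hence $J+\min(q,p-J)\le q$, which forces $J=0$ because $p>q$.

It follows that $U_0=0$ and $b'+\Lambda'Z'=b+\Lambda Z^*$. So $\Lambda'$ has rank $q$, $q'=q$, and $Z'$ is a function of $S$. Theorem 1 now gives $r'(Z')=r(Z^*)$ and $U'\overset d=U$. ∎

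### S.7 Proof of Corollary 2

Take $w=A$. Condition (A3) holds because $\operatorname{Cov}(A,A+\Delta)>0$. If $(g,\Delta',U')$ is a second model, Theorem 1(c) gives $U\overset d=U'+c$ for some vector $c$. Cancel the noise from the joint characteristic function of $(A,X)$ near the origin and continue analytically. This yields

$$
\big(A,\,g(A+\Delta')-c\big)\overset d=\big(A,\,f(A+\Delta)\big).
$$

The rest is the usual identification of a transformation model (see Horowitz, 1996). The map $\chi=f^{-1}\circ(g-c)$ is a homeomorphism between the two intervals of biological ages. By continuity, $\chi(a+\Delta')\overset d=a+\Delta$ for every $a$ in the support $I$ of $A$. Taking means shows that $\chi$ is increasing.

Equating quantiles shows that $\chi(z)-z$ is constant on $I+\delta$ for each $\delta$ in the support of $\Delta'$. These intervals overlap and cover the domain, so $\chi$ is a translation. The mean-zero normalization makes it the identity. Thus $\Delta'\overset d=\Delta$ and $g=f+c$ on the support, and both models give the same law of $(X,A,\Delta)$. ∎

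## References

Amir, T., Gortler, S. J., Avni, I., Ravina, R. and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symposium* 5.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.

Bair, E., Hastie, T., Paul, D. and Tibshirani, R. (2006). Prediction by supervised principal components. *J. Amer. Statist. Assoc.* 101.

Capitao-Miniconi, J., Gassiat, É. and Lehéricy, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

Das, P., Song, J., Mohanraj, L., Aberg, K. A., Li, Y. and Guha, S. (2026). Supervised low-rank structure discovery for developmental epigenetic aging in ultra-high-dimensional DNA methylation data. arXiv:2606.09089.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

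Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, É. and Hyvärinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. arXiv:2106.09620.

Harikumar, G. and Bresler, Y. (1999). Perfect blind restoration of images blurred by multiple filters: theory and efficient algorithms. *IEEE Trans. Image Process.* 8.

Harrison, M. (2020). Introducing totally nonparallel immersions. *Adv. Math.* 374.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* 64.

Horvath, S. (2013). DNA methylation age of human tissues and cell types. *Genome Biology* 14.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Khemakhem, I., Kingma, D., Monti, R. and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.

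Klemera, P. and Doubal, S. (2006). A new approach to the concept and computation of biological age. *Mech. Ageing Dev.* 127.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* 16.

Pierson, E., Koh, P. W., Hashimoto, T., Koller, D., Leskovec, J., Eriksson, N. and Liang, P. (2019). Inferring multidimensional rates of aging from cross-sectional data. *AISTATS*. arXiv:1807.04709.

Schennach, S. M. (2013). Regressions with Berkson errors in covariates—a nonparametric approach. *Ann. Statist.* 41.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.

Tao, T. (2010). Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.* 19.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

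Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43.

Zheng, Y., Liu, Y., Yao, J., Hu, Y. and Zhang, K. (2025). Nonparametric factor analysis and beyond. *AISTATS*. arXiv:2503.16865.
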